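# A short proof of the corrected Chaubey–Sen bound for smooth estimators of multivariate distribution and survival functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey and Sen (J. Statist. Plann. Inference 103 (2002) 361) state that their Poisson-smoothed estimator of a distribution function $F$ lies within $O(n^{-3/4}(\log n)^{1+\eta})$ of the empirical distribution function, uniformly and almost surely. As printed, the statement lacks two hypotheses and is false. We prove it when the functions $x_j\,\partial^2F/\partial x_j^2$ are bounded and the smoothing parameters, which may depend on the data, are at least of order $n/(\log n)^{2+4\eta}$. The proof uses one exponential Markov bound, Jensen's inequality, and the mean and variance of the Poisson law. We also show that the first hypothesis cannot be omitted and that, given the first, the second is necessary for parameters not smaller than one.

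*MSC:* 62G05; 62G20; 62G30

*Keywords:* Bahadur's lemma; Empirical distribution function; Poisson weights; Relative deviation; Survival function

## 1. Introduction

Let $X_i=(X_{i1},\dots,X_{id})$, $i\ge1$, be independent random vectors in $\mathbb R_+^d=[0,\infty)^d$ with a common absolutely continuous distribution function $F$. With inequalities between vectors read coordinatewise, the empirical distribution and survival functions are

$$F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad S_n(x)=\frac1n\sum_{i=1}^nI(X_i>x). \tag{1.1}$$

Extending their univariate work (Chaubey and Sen, 1996), Chaubey and Sen (2002) formed smooth estimators $\tilde F_n$ and $\tilde S_n$ by averaging these step functions against Poisson weights with parameters $\lambda_{1n},\dots,\lambda_{dn}$. Their main result on these estimators, Theorem 3.2, asserts that if $\lambda_{jn}\to\infty$ and $\lambda_{jn}/n\to0$ for each $j$, then for any $\eta>0$

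$$\|\tilde F_n-F_n\|=O\bigl(n^{-3/4}(\log n)^{1+\eta}\bigr) \tag{1.2}$$

almost surely (a.s.). Here $\|\cdot\|$ is the supremum norm on $\mathbb R_+^d$.

In this generality the assertion is false, as the examples in Section 3.2 show. The original proof uses more than the statement grants. Its Eq. (3.26) needs second derivatives of $F$, its Eq. (3.24) needs $x$ to stay bounded, and its Eq. (3.23) needs $\lambda_{jn}$ to be at least of order $n/(\log n)^{1+\eta}$.

That proof splits the weighted sum at a window around $x$. Inside the window it applies a multivariate version of the lemma of Bahadur (1966), obtained from two nested partitions. Outside, it applies a tail estimate for the weights. Babu et al. (2002) and Ouimet (2021, Theorem 4) use a similar scheme for Bernstein estimators. Kojadinovic (2022, Lemma 3.2) allows data-dependent smoothing of empirical copulas. He also splits at a window, and then invokes an inequality for the oscillation modulus and the law of the iterated logarithm. For kernel estimators, Giné and Nickl (2009) rely on Talagrand's inequality. Bias and variance expansions, asymptotic normality and consistency of $\tilde F_n$ itself were recently obtained by Lyu et al. (2026).

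Our aim is to show that no window is needed. A single grid gives a bound on all increments of $F_n-F$, short or long. This bound is concave in the length of the increment, so it can be averaged directly against the weights. The second partition and the tail estimate then disappear, and every dimension and every data-dependent choice of parameters is covered at once.

Both ingredients have a history. The increment bound is a relative deviation inequality of Vapnik–Chervonenkis type (see Anthony and Shawe-Taylor, 1993, and, for a recent use in kernel smoothing, Portier, 2026). We prove it from first principles, rounding by monotonicity as Bahadur did. Averaging a concave modulus of continuity is the device that Kac (1938) applied to Bernstein polynomials. Our contribution is to combine the two and to determine the admissible parameters.

Section 2 defines the estimators and states a smoothness condition (A) and a growth condition (B). Section 3.1 gives a bound valid for every $F$ and deduces (1.2) under (A) and (B). It also covers the assumptions implicit in the original proof (Remark 3.1). Section 3.2, which is not needed for these results, examines the necessity of the two conditions. Density estimation is not considered.

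## 2. Preliminary notions

We write $\lambda_j$ for $\lambda_{jn}>0$ and put $\lambda_*=\min_j\lambda_j$. For $x\in\mathbb R_+^d$, let $Y=(Y_1,\dots,Y_d)$ have independent components, with $\lambda_jY_j$ Poisson of mean $\lambda_jx_j$. The symbols $E_x$ and $P_x$ refer to $Y$ alone, the sample and the parameters being held fixed. Thus

$$E_xu(Y)=\sum_{k_1,\dots,k_d\ge0}u\Bigl(\frac{k_1}{\lambda_1},\dots,\frac{k_d}{\lambda_d}\Bigr)\prod_{j=1}^de^{-\lambda_jx_j}\frac{(\lambda_jx_j)^{k_j}}{k_j!},$$

and

$$E_xY_j=x_j,\qquad E_x(Y_j-x_j)^2=x_j/\lambda_j. \tag{2.1}$$

The two estimators and the smoothed version of $F$ are

$$\tilde F_n(x)=E_xF_n(Y),\qquad \tilde S_n(x)=E_xS_n(Y),\qquad F^*(x)=E_xF(Y). \tag{2.2}$$

Let $H_1,\dots,H_d$ be the marginal distribution functions. For $x,y\in[0,\infty]^d$ set

$$\rho(x,y)=\sum_{j=1}^d|H_j(y_j)-H_j(x_j)|,\qquad G_n=F_n-F,\qquad \ell_n=\frac{(2d+2)\log(n+1)}{n}.$$

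The indicators $I(X_1\le x)$ and $I(X_1\le y)$ can differ only if some $X_{1j}$ lies between $x_j$ and $y_j$. Hence

$$|F(y)-F(x)|\le E|I(X_1\le y)-I(X_1\le x)|\le\rho(x,y). \tag{2.3}$$

A *section* of $F$ is a function of one variable obtained by fixing the other $d-1$ coordinates. Our two conditions are the following.

**(A)** There is a constant $M$ such that every section $g$ has a locally absolutely continuous derivative on $(0,\infty)$, with $t|g''(t)|\le M$ almost everywhere.

**(B)** $\displaystyle\liminf_{n\to\infty}n^{-1}(\log n)^{2+4\eta}\lambda_{jn}>0$ for each $j$.

Condition (A) says exactly that both functions $Mt\log t\pm g(t)$ are convex. It therefore passes to pointwise limits of sections, and in particular to the $H_j$. It involves no mixed derivatives and no moments. It holds, for example, for finite mixtures of products of lognormal laws and of gamma or Weibull laws with shape at least one.

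**Remark 2.1.** We have $\tilde F_n(x)=n^{-1}\sum_i\prod_jP_x(Y_j\ge X_{ij})$. Sending some coordinates of $x$ to infinity thus turns $\tilde F_n$ and $F_n$ into the estimators based on the remaining components. So $\|\tilde F_n-F_n\|$ dominates the corresponding distance for every marginal, and inclusion–exclusion gives

$$\|\tilde S_n-S_n\|\le2^d\|\tilde F_n-F_n\|. \tag{2.4}$$

## 3. Main results

### 3.1. Distance between the smooth and the empirical estimators

**Theorem 3.1.** *With probability one, the following hold for all sufficiently large $n$, simultaneously for all values of the parameters.*

(i) *For every $x\in\mathbb R_+^d$,*

$$\bigl|\tilde F_n(x)-F_n(x)-\{F^*(x)-F(x)\}\bigr|\le4\sqrt{\ell_n\{E_x\rho(x,Y)+\ell_n\}}. \tag{3.1}$$

(ii) *If* (A) *holds and $\lambda_*\ge1$, then*

$$\|\tilde F_n-F_n\|\le\frac{dM}{\lambda_*}+4\sqrt{\ell_n\{d(1+2M)\lambda_*^{-1/2}+\ell_n\}}. \tag{3.2}$$

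*In particular, if* (A) *holds and the parameters, random or not, satisfy* (B) *a.s., then* (1.2) *holds a.s., and so does the same bound for $\|\tilde S_n-S_n\|$.*

The only probabilistic step is the following lemma.

**Lemma 3.1.** *With probability one, for all sufficiently large $n$ and all $x,y\in\mathbb R_+^d$,*

$$|G_n(y)-G_n(x)|\le4\sqrt{\ell_n\{\rho(x,y)+\ell_n\}}. \tag{3.3}$$

**Proof.** Let $n\ge2$ and write $\ell=\ell_n$, so that $2d/n\le\ell$. For fixed $x,y\in[0,\infty]^d$ put

$$\xi=I(X_1\le y)-I(X_1\le x),\qquad v=\rho(x,y)+\ell,\qquad\theta=\sqrt{\ell/v}\le1.$$

By (2.3), $E\xi^2\le v$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{\theta\xi}\le\exp(\theta E\xi+\ell)$. Now $n\{G_n(y)-G_n(x)\}$ is a sum of $n$ independent copies of $\xi-E\xi$, so Markov's inequality gives

$$P\bigl[G_n(y)-G_n(x)>2\sqrt{\ell v}\,\bigr]\le e^{n\ell-2n\theta\sqrt{\ell v}}=e^{-n\ell}=(n+1)^{-2d-2}. \tag{3.4}$$

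On the $j$th axis choose $n+1$ points, the first being $0$ and the last $\infty$, at which $H_j$ equals $0,1/n,\dots,1$. The product grid has $(n+1)^{2d}$ ordered pairs of points, and $\sum_n(n+1)^{-2}<\infty$. By the Borel–Cantelli lemma, a.s. for all large $n$, the event in (3.4) occurs for no pair of grid points.

For arbitrary $x$ and $y$, round $x$ down to a grid point $x'$ and $y$ up to a grid point $y'$. Each moves by at most $d/n\le\ell/2$ in the distance $\rho$, so $\rho(x',y')\le v$. By (2.3) and the monotonicity of $F_n$,

$$G_n(y)-G_n(x)\le G_n(y')-G_n(x')+\ell\le2\sqrt{\ell(v+\ell)}+\ell\le4\sqrt{\ell v},$$

where the last step uses $\ell\le v$. Interchanging $x$ and $y$ gives (3.3). □

**Proof of Theorem 3.1.** The left side of (3.1) equals $|E_x\{G_n(Y)-G_n(x)\}|$. Put $y=Y$ in (3.3) and apply Jensen's inequality to the square root. This proves (i), for all parameters at once because the lemma does not involve them.

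For (ii), let $g$ be a section of $F$ or a marginal $H_j$, and let $t>0$. For $u$ between $t$ and $y$ we have $|y-u|/u\le|y-t|/t$. Hence (A) gives

$$|g(y)-g(t)-g'(t)(y-t)|=\Bigl|\int_t^y(y-u)g''(u)\,du\Bigr|\le\frac{M(y-t)^2}{t},\qquad y\ge0, \tag{3.5}$$

the case $y=0$ following by continuity. As $0\le g\le1$, the choice $y=t+\sqrt t$ shows that $\sqrt t\,|g'(t)|\le1+M$. Now take $t=x_j$ and $y=Y_j$ in (3.5). By (2.1),

$$|E_xg(Y_j)-g(x_j)|\le\frac M{\lambda_j},\qquad E_x|g(Y_j)-g(x_j)|\le\frac{1+M}{\sqrt{\lambda_j}}+\frac M{\lambda_j}. \tag{3.6}$$

Both bounds are trivial if $x_j=0$, since then $Y_j=0$.

Replace the coordinates of $x$ by the independent variables $Y_j$ one at a time. The first bound in (3.6) gives $\|F^*-F\|\le dM/\lambda_*$. The second, with $g=H_j$, gives $E_x\rho(x,Y)\le d(1+2M)\lambda_*^{-1/2}$. Substituting in (3.1) proves (ii).

Under (B), the right side of (3.2) is at most of order

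$$(n^{-1}\log n)^{1/2}\{n^{-1}(\log n)^{2+4\eta}\}^{1/4}=n^{-3/4}(\log n)^{1+\eta}.$$

The statement about $\tilde S_n$ follows from (2.4). □

**Remark 3.1.** Suppose that the bound in (A) is replaced by $|g''|\le L$, as is implicit in the original proof. This property also passes to the $H_j$. Then (3.5) holds for $0<t\le R$ with $M=LR/2$. So, under (B), the same proof gives (1.2) with the supremum taken over any cube $[0,R]^d$.

If in addition $EX_{1j}^4<\infty$ for each $j$, then (B) gives (1.2) on the whole orthant. To see this, write $t=x_j$ and consider two cases.

- For $t\le\lambda_j^{1/5}$, the Taylor remainder has mean absolute value at most $Lt/(2\lambda_j)=O(\lambda_j^{-4/5})$. Also $H_j'(t+s)\ge H_j'(t)-Ls$ implies $tH_j'(t)^2\le2Lt\{1-H_j(t)\}$, which is bounded.
- For $t>\lambda_j^{1/5}$, (2.3) and Chebyshev's inequality give $E_x|g(Y_j)-g(t)|\le1-H_j(t/2)+4/(\lambda_jt)=O(\lambda_j^{-4/5})$.

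Thus $\|F^*-F\|=O(\lambda_*^{-4/5})$ and $\sup_xE_x\rho(x,Y)=O(\lambda_*^{-1/2})$, and (3.1) applies.

**Remark 3.2.** Chaubey and Sen propose the choice $\lambda_{jn}=n/\max_{i\le n}X_{ij}$. It satisfies (B) a.s., for every $\eta>0$, if $E\exp(\alpha\sqrt{X_{1j}})<\infty$ for some $\alpha>0$ and all $j$. Indeed, Markov's inequality then gives

$$P\Bigl[\max_{i\le n}X_{ij}>(3\alpha^{-1}\log n)^2\Bigr]=O(n^{-2}).$$

**Remark 3.3.** The restriction $\lambda_{jn}/n\to0$ is never used. Under (A), the choice $\lambda_{jn}=n$ gives the order $n^{-3/4}(\log n)^{1/2}$. Also under (A), $\sqrt n\,\|\tilde F_n-F_n\|\to0$ a.s. as soon as $\lambda_*/\sqrt n\to\infty$ a.s., and the two estimators then share their limit distribution.

### 3.2. Necessity of the conditions

We first give two counterexamples to the printed statement. By Remark 2.1 it suffices to take $d=1$, since products then give examples in every dimension. Both use the following consequence of (3.1) and $\rho\le1$:

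$$\|\tilde F_n-F_n\|\ge\|F^*-F\|-O(\ell_n^{1/2})\quad\text{a.s.} \tag{3.7}$$

**Example 3.1** (Condition (B) cannot be omitted). Let $F(t)=1-e^{-t}$ and $\lambda=n^{1/4}$. Then

$$F(1)-F^*(1)=\exp\{-\lambda(1-e^{-1/\lambda})\}-e^{-1}\sim(2e)^{-1}n^{-1/4},$$

so (1.2) fails by (3.7).

**Example 3.2** (Condition (A) cannot be omitted). Let any nonrandom sequence of parameters be given. Take an infinitely differentiable distribution function $K$ on $\mathbb R$ with $K(0)=0$ and $K(1)=1$, and set

$$F(t)=\sum_{k\ge1}2^{-k}K(t-a_k),\qquad a_0=0,\quad a_k>a_{k-1}+1.$$

Every derivative of $F$ is bounded. For $n=8^k$ and $x=a_k$,

$$F^*(x)-F(x)\ge2^{-k}P_x(Y\ge a_k+1)-P_x(Y\le a_{k-1}+1).$$

As $a_k\to\infty$ with $n$ and $a_{k-1}$ fixed, the two probabilities tend to $1/2$ and $0$ by the central limit theorem. We may therefore choose the $a_k$ successively so that the right side is at least $2^{-k}/3=n^{-1/3}/3$. Again (1.2) fails. Thus bounded derivatives alone do not suffice on the whole orthant.

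The next theorem shows that, under (A), the range of parameters in Theorem 3.1 is exact, including the power of the logarithm.

**Theorem 3.2.** *Assume* (A), *let $\eta>0$, and let the parameters $\lambda_{jn}\ge1$ be arbitrary, random or not. Then, outside a set of probability zero,* (1.2) *holds if and only if* (B) *holds.*

**Proof.** Sufficiency follows from (3.2). For necessity we may take $d=1$, by Remark 2.1 and because the marginals inherit (A). We show that some second difference of $F_n$ is too large to be matched by $\tilde F_n$.

The density $f=F'$ is continuous on $(0,\infty)$, so it is positive on some interval $[a,b]$ with $0<a<b$. Fix $\delta,\varepsilon\in(0,1)$ and put

$$\Lambda=\frac{\delta n}{(\log n)^{2+4\eta}},\qquad h=\varepsilon\Lambda^{-1/2},\qquad\Delta u(x)=u(x+h)-2u(x)+u(x-h).$$

Choose $m=\lfloor(b-a)/(2h)\rfloor=n^{1/2+o(1)}$ disjoint intervals $(z_k-h,z_k+h]$ in $[a,b]$. Below, $c$ and $C$ denote positive constants that depend only on $F$, $a$ and $b$.

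*Second differences of $F_n$.* Since $h/\ell_n\to\infty$, Lemma 3.1 shows that a.s., for large $n$, each of the $m$ intervals contains at least $cnh$ observations. Condition on the interval, if any, to which each observation belongs, and consider an allocation with this property.

The variables $T_k=n\Delta F_n(z_k)$ are then independent. Each is a sum of i.i.d. signs, recording the half of the interval in which an observation falls. The variance of a sign tends to one uniformly in $k$, because $f$ is continuous and positive on $[a,b]$. Hence $T_k$ has conditional variance $\sigma_k^2\ge cnh=n^{1/2+o(1)}$.

By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), the distribution function of a sum of i.i.d. signs with total variance $\sigma^2$ is within $6/\sigma$ of the normal distribution function with the same mean and variance. Use the tail on the side of the mean of $T_k$, and let $\Phi$ be the standard normal distribution function. The conditional probability that $|T_k|\ge\frac12\sigma_k\sqrt{\log n}$ is then at least

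$$1-\Phi\bigl(\tfrac12\sqrt{\log n}\bigr)-6/\sigma_k=n^{-1/8+o(1)}.$$

For large $n$, the conditional probability that this happens for no $k$ is at most $\exp(-mn^{-1/4})$, which is summable. Therefore, a.s. for large $n$,

$$\max_k|\Delta F_n(z_k)|\ge c\sqrt{h\ell_n}=c\,\varepsilon^{1/2}\ell_n^{1/2}\Lambda^{-1/4}. \tag{3.8}$$

(This is a second-difference analogue of the lower bound of Stute (1982) for the oscillation modulus.)

*Second differences of $\tilde F_n$.* Let $1\le\lambda\le\Lambda$ and $x\in[a,b]$, and put $q=\lambda^2(Y-x)^2-\lambda Y$. Differentiating the weights twice gives $\tilde F_n''(x)=x^{-2}E_x\{qF_n(Y)\}$. The Poisson moments give

$$E_xq=E_x(qY)=0,\qquad E_xq^2=2\lambda^2x^2,\qquad E_x(Y-x)^4=3x^2\lambda^{-2}+x\lambda^{-3}.$$

We may thus subtract any affine function of $Y$ from $F_n(Y)$, and replace it by

$$\{G_n(Y)-G_n(x)\}+\{F(Y)-F(x)-f(x)(Y-x)\}.$$

For large $n$ we have $\ell_n\le\Lambda^{-1/2}\le\lambda^{-1/2}$. So, by (3.3) and (3.6), the first term has $L^2(P_x)$ norm at most $C\ell_n^{1/2}\lambda^{-1/4}$. By (3.5), the second has norm at most $C/\lambda$. The Cauchy–Schwarz inequality now gives $|\tilde F_n''(x)|\le C(\ell_n^{1/2}\lambda^{3/4}+1)$. Since $\ell_n^{1/2}\Lambda^{3/4}\to\infty$, it follows that a.s., for large $n$ and all $\lambda\in[1,\Lambda]$,

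$$\max_k|\Delta\tilde F_n(z_k)|\le Ch^2\ell_n^{1/2}\Lambda^{3/4}=C\varepsilon^2\ell_n^{1/2}\Lambda^{-1/4}. \tag{3.9}$$

*Comparison.* Fix $\varepsilon$, independently of $\delta$, so small that the bound in (3.9) is at most half of that in (3.8). Since $|\Delta u|\le4\|u\|$, a.s. for large $n$ and all $\lambda\in[1,\Lambda]$,

$$\|\tilde F_n-F_n\|\ge c\,\ell_n^{1/2}\Lambda^{-1/4}\ge c\,\delta^{-1/4}n^{-3/4}(\log n)^{1+\eta}.$$

Outside a single null set this holds for each of $\delta=1/2,1/3,\dots$. If (B) fails, then for each such $\delta$ we have $\lambda_{1n}\le\Lambda$ infinitely often. As $c$ does not depend on $\delta$, (1.2) fails as well. □
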